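# A Short Proof of the Inherent Anonymity of Gossiping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gossip protocol protects its source if the nodes that watch the dissemination cannot tell where it began. Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych (DISC 2023) proved that cobra walks and Dandelion give this protection on expander graphs, in the sense of $\varepsilon$-differential privacy. Their proof passes to an absorbing Markov chain and estimates every coordinate of a leading eigenvector. We give a short, elementary proof of their theorem, for both protocols and both of their adversaries, with a smaller $\varepsilon$. The probability of any observation, viewed as a function of the source, satisfies one linear inequality. The total slack in this inequality bounds the largest value of the function from above and its smallest value from below.

## 1 Introduction

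In a gossip protocol, a message spreads through a graph by random exchanges between neighbors. Suppose that $f$ of the $n$ nodes are *curious* and pool what they see. The source is anonymous, in the sense of $\varepsilon$-differential privacy ($\varepsilon$-DP), if moving it changes the probability of every observation by a factor of at most $e^\varepsilon$.

On the complete graph, one unobserved step can erase the identity of the source, and symmetry makes the analysis short [1]. Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych [8] obtained a guarantee on all expanders in which curious nodes fill a small enough part of each neighborhood. On dense near-Ramanujan graphs, they also proved lower bounds that match it up to an additive constant. Their guarantee rests on a long spectral analysis, which suggests the following question.

> *Can the anonymity of the source be derived directly from the definition of an expander?*

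We show that it can.

### 1.1 Main results

**Privacy guarantees.** We prove the main theorem of [8] (Theorem 8 there) under its original hypotheses. It covers $(1+\rho)$-cobra walks and $\rho$-Dandelion, against worst-case and average-case adversaries. The same proof covers muting push, which is treated separately in [8, Appendix E].

**A smaller bound.** The bound of [8] involves a time parameter $\tilde T$ and the constant $24$. Our proof replaces them with a parameter $\tau<\tilde T/2$ and the constant $4$ (Theorem 5).

### 1.2 Technical challenges & proof techniques

The proof in [8] first reduces each protocol to a killed random walk, using the strong Markov property and the data processing inequality. It then bounds the entries of $(I-(1-\rho)Q)^{-1}$, where $Q$ is the normalized adjacency matrix restricted to the non-curious nodes. The main difficulty is that the leading eigenvalue and eigenvector of $Q$ are not explicit. They are controlled through interlacing, Perron–Frobenius theory, eigenvalue and singular value inequalities, the expander mixing lemma, and a hitting bound for expander walks. Our proof needs none of these tools, and it never considers that eigenvector or that inverse.

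**Step I: Reduction to a linear inequality.** Fix a set of observations, and let $p_v$ be its probability when $v$ is the source. Looking at the first round alone gives $p\succeq(1-\rho)Qp$. In the language of potential theory, $p$ is superharmonic, and the privacy guarantee is a Harnack inequality $\max p\le e^\varepsilon\min p$.

**Step II: Comparison with the total slack.** Let $B$ be the sum of the entries of $p-(1-\rho)Qp$. Expansion gives $\max p\le 2B/(1-\lambda)$ at once. To bound $B$ in terms of $\min p$, we average $p$ along $\tau$ steps of the random walk on the non-curious nodes. The averaged vector is constant up to a factor of $2$. Its maximum controls $B$ because $Q$ is symmetric, and its minimum is controlled by $\min p$ because $p$ is superharmonic.

### 1.3 Related work

**Anonymity of gossiping.** Bellet, Guerraoui and Hendrikx [1] introduced differential privacy for the source of a gossip, and their analysis of the complete graph already conditions on the first message. Jin, Huang and Dai [10] consider an adversary that sees each step with a fixed probability. For the random walk, they express $\varepsilon$ through the probability of traveling unobserved between two nodes.

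The closest work is [8], which contains the only earlier proof of the theorem that we know of. We take from it the model, the adversarial density, the matrix $Q$ and the time scale $\tau$. We also take the idea of comparing $Q$ entrywise with a normalized version of itself [8, Lemma 25]. Our Step I is a one-round form of its reduction to a killed walk. The main change is the argument through the slack $B$, which replaces the analysis in [8, Appendix C.5]. No result of [8] is assumed.

**Standard techniques.** The bound on $\max p$ adapts the classical estimate of effective resistance by the spectral gap (see [3]). Measuring mixing by the contraction of the distance to constant vectors is the method of ergodicity coefficients (see [6]). We prove both estimates in the form we need. Beyond basic linear algebra, the only result we quote is Hoeffding's inequality, for one case of Lemma 4.

## 2 Preliminaries

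We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbf 1$ for the all-one vector. The relations $\preceq$ and $\succeq$ compare vectors or matrices entry by entry. Multiplication by a matrix with non-negative entries preserves them.

For a vector $x$, let $\max x$, $\min x$ and $\bar x$ be its largest, smallest and average entry, and let $x^\circ=x-\bar x\mathbf 1$. Then

$$
\|x^\circ\|\le\|x-c\mathbf 1\|\quad\text{for all }c\in\mathbb R,
\qquad\qquad
\max x-\min x\le\sqrt2\,\|x^\circ\|. \tag{1}
$$

The first inequality holds because $x^\circ\perp\mathbf 1$. The second is $(a-b)^2\le2(a^2+b^2)$, applied to two entries of $x^\circ$.

### 2.1 Graph theoretical terminology

Throughout, $G=(V,E)$ is a simple, undirected, connected, $d$-regular graph on $n$ nodes. The number of neighbors of $v$ in a set $F$ is $\deg_F(v)$. The matrix $\hat A$ is the adjacency matrix divided by $d$, and its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n$.

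**Definition 1 (Expander graph).** The graph $G$ is a *$(d,\lambda)$-expander* if $\max\{|\lambda_2|,|\lambda_n|\}\le\lambda$.

Since $\hat A$ has trace zero, $\lambda>0$. Since $\hat A$ is symmetric and $\hat A\mathbf 1=\mathbf 1$, the definition says that

$$
\|\hat Ay\|\le\lambda\|y\|\qquad\text{for every }y\in\mathbb R^V\text{ whose entries sum to }0. \tag{2}
$$

### 2.2 Gossip protocols

We use the synchronous model of [8]. In the first round only the source is active. In each later round, the active nodes are those that received a message in the round before. Fix $\rho\in[0,1)$. All random choices below are independent, and neighbors are chosen uniformly.

**$(1+\rho)$-cobra walk [5, 7].** With probability $1-\rho$, an active node sends the gossip to one random neighbor. Otherwise it *branches*, and sends the gossip to two neighbors drawn with replacement.

**$\rho$-Dandelion [2].** The execution starts in the anonymity phase. At the beginning of each round of this phase, it switches permanently to the spreading phase with probability $\rho$. An active node sends the gossip to one random neighbor in the anonymity phase, and to all its neighbors in the spreading phase.

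**$\rho$-muting push [1].** An active node sends the gossip to one random neighbor. With probability $\rho$, it also sends a message to itself and so stays active.

## 3 Mathematical framework for source anonymity

Let $F\subset V$ be the set of curious nodes, of size $f$ with $1\le f<n-1$. The source lies in $H=V\setminus F$.

**Observations.** The adversary sees each message whose sender or receiver is in $F$. Its observation lists these messages round by round, starting with the first round in which a curious node receives the gossip. For Dandelion, the observation also records the phase of each listed round. As in [8], the starting time of the execution is hidden, so rounds are counted from the first observed one. We write $S_{\mathrm{adv}}^{(v)}$ for the observation when the source is $v$.

**Definition 2 (Differential privacy).** A protocol satisfies *$\varepsilon$-DP for $F$* if, for all $u,v\in H$ and every measurable set $\sigma$ of observations,

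$$
\mathbb P\big[S_{\mathrm{adv}}^{(v)}\in\sigma\big]\le e^{\varepsilon}\,\mathbb P\big[S_{\mathrm{adv}}^{(u)}\in\sigma\big].
$$

This is the condition $D_\infty\big(S_{\mathrm{adv}}^{(v)}\,\|\,S_{\mathrm{adv}}^{(u)}\big)\le\varepsilon$ of [8], written out.

**Threat models.** A protocol satisfies $\varepsilon$-DP against a *worst-case adversary* if it does so for every $F$ of size $f$. It satisfies $\varepsilon$-DP against an *average-case adversary* if it does so with probability at least $1-1/n$ over a uniformly random $F$ of size $f$.

## 4 Privacy guarantees: upper bound on $\varepsilon$

### 4.1 Adversarial density

The placement of the curious nodes enters the bound through one number.

**Definition 3.** The *adversarial density* of $F$ is $\alpha_F=\max_{v\in H}\deg_F(v)/d$.

Every $F$ has $\alpha_F\le f/d$. For random $F$, the theorem uses the following values from [8, Lemma 7]. Appendix A gives a short proof.

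**Lemma 4.** *Let $F$ be a uniformly random set of $f$ nodes, and put $\beta=f/n$ and $\gamma=\ln(n)/(ed)$. Then $\alpha_F\le\alpha$ with probability at least $1-1/n$ in each of the following cases:*

*(a)* $\displaystyle \alpha=\frac{4e\max\{\gamma,\beta\}}{1+\max\{\ln(\gamma/\beta),0\}}$;

*(b) $\alpha=(1+\delta)\beta$, where $\delta,c>0$ satisfy $\beta>c$ and $d>\ln(n)/(c^2\delta^2)$.*

### 4.2 General upper bound on $\varepsilon$

**Theorem 5.** *Let $G$ be a $(d,\lambda)$-expander with $n$ nodes, of which $f$ are curious. Let $\mathcal P$ be the $(1+\rho)$-cobra walk, $\rho$-Dandelion or $\rho$-muting push, with $0\le\rho<1$. Take $\alpha=f/d$ for the worst-case adversary, and $\alpha$ as in Lemma 4 for the average-case adversary. Assume $\lambda<1-\alpha$, and put*

$$
\mu=\frac{\lambda}{1-\alpha},\qquad
\tau=\left\lceil\log_\mu\frac{1-\alpha}{4(n-f)}\right\rceil .
$$

*Then $\mathcal P$ satisfies $\varepsilon$-DP against that adversary with*

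$$
\varepsilon=\ln\big(\rho(n-f)+f\big)-2\tau\ln(1-\alpha)-\tau\ln(1-\rho)-\ln(1-\lambda)+\ln4. \tag{3}
$$

The value in [8, Theorem 8] is (3) with $\ln 24$ in place of $\ln4$, and with

$$
\tilde T=\tau\big(\log_\mu(1-\alpha)+2\big)+2
$$

in place of $\tau$. Both $\mu$ and $1-\alpha$ lie in $(0,1)$, so $\log_\mu(1-\alpha)>0$ and $\tilde T>2\tau$. The right-hand side of (3) increases with $\tau$. Theorem 5 therefore implies the theorem of [8] for every admissible choice of parameters.

## 5 Proof of Theorem 5

Fix any set $F$ of size $f$ with $\alpha_F\le\alpha$. It suffices to prove $\varepsilon$-DP for this $F$. Indeed, every $F$ qualifies in the worst case, and by Lemma 4 a random $F$ qualifies with probability at least $1-1/n$ in the average case.

Let $Q$ be the submatrix of $\hat A$ with rows and columns in $H$. It is symmetric and has non-negative entries.

### 5.1 Step I: reduction to a linear inequality

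**Lemma 6.** *Let $\sigma$ be a measurable set of observations, and define $p\in\mathbb R^H$ by $p_v=\mathbb P\big[S_{\mathrm{adv}}^{(v)}\in\sigma\big]$. Then $p\succeq(1-\rho)Qp$.*

*Proof.* Let $v$ be the source. For a neighbor $u\in H$ of $v$, let $E_u$ be the event that the first round consists of a single message, sent from $v$ to $u$, with no change of phase in the case of Dandelion. These events are disjoint, and each has probability $(1-\rho)/d$.

On $E_u$, the first round is not part of the observation, and the remaining rounds form a fresh execution with source $u$. Given $E_u$, the observation thus has the law of $S_{\mathrm{adv}}^{(u)}$. Hence $p_v\ge\sum_u\mathbb P[E_u]\,p_u=(1-\rho)(Qp)_v$. ∎

### 5.2 Step II: comparison with the total slack

Let $D$ be the diagonal matrix of row sums of $Q$, so that $D_{vv}=1-\deg_F(v)/d\in[1-\alpha,1]$. Then $W=D^{-1}Q$ is the transition matrix of the random walk on the subgraph induced by $H$, and

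$$
W\mathbf 1=\mathbf 1,\qquad 0\preceq(1-\alpha)W\preceq Q\preceq W. \tag{4}
$$

We first show that $\tau$ steps of this walk flatten any non-negative vector.

**Lemma 7.** *If $p\in\mathbb R^H$ is non-negative, then $z=W^\tau p$ satisfies $\max z\le2\min z$.*

*Proof.* Let $x\in\mathbb R^H$. Extending $x^\circ$ by zeros on $F$ gives a vector whose entries sum to $0$, so (2) yields $\|Qx^\circ\|\le\lambda\|x^\circ\|$. By (1) and $W\mathbf 1=\mathbf 1$,

$$
\|(Wx)^\circ\|\le\|Wx-\bar x\mathbf 1\|=\|D^{-1}Qx^\circ\|\le\mu\|x^\circ\|.
$$

Also, $W$ preserves the inner product with $D\mathbf 1=Q\mathbf 1$, because $\langle D\mathbf 1,Wx\rangle=\langle\mathbf 1,Qx\rangle=\langle D\mathbf 1,x\rangle$.

Apply each of these two facts $\tau$ times. Using $\|p^\circ\|\le\|p\|\le\langle\mathbf 1,p\rangle$ and the definition of $\tau$, we get

$$
\|z^\circ\|\le\mu^\tau\langle\mathbf 1,p\rangle
\le\frac{(1-\alpha)\langle\mathbf 1,p\rangle}{4(n-f)}
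\le\frac{\langle D\mathbf 1,p\rangle}{4(n-f)}
=\frac{\langle D\mathbf 1,z\rangle}{4(n-f)}
\le\frac{\max z}{4}.
$$

By (1), $\max z-\min z\le\frac{\sqrt2}{4}\max z\le\frac12\max z$. ∎

**Lemma 8 (Harnack inequality).** *Let $K=\rho(n-f)+f$. If $p\in\mathbb R^H$ is non-negative and $p\succeq(1-\rho)Qp$, then*

$$
\max p\le\frac{4K}{(1-\lambda)(1-\alpha)^{2\tau}(1-\rho)^{\tau}}\,\min p .
$$

*Proof.* We may assume $p\ne0$. Put $L=I-(1-\rho)Q$, so that $Lp\succeq0$. Let $B=\langle\mathbf 1,Lp\rangle$ be the total slack, and let $z=W^\tau p$.

**(i) From $\max p$ to $B$.** Let $x\in\mathbb R^V$ be $p$ extended by zeros on $F$. Then $\max x=\max p$, and $\min x=0$ because $F\neq\emptyset$. Moreover, $\langle p,Qp\rangle=\langle x,\hat Ax\rangle\ge0$, and the symmetric matrix $I-\hat A$ maps $\mathbf 1$ to $0$. Therefore

$$
B\max p\ \ge\ \langle p,Lp\rangle\ \ge\ \langle x,(I-\hat A)x\rangle
=\langle x^\circ,(I-\hat A)x^\circ\rangle
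\ \ge\ (1-\lambda)\|x^\circ\|^2\ \ge\ \frac{1-\lambda}{2}(\max p)^2,
$$

where the last two steps use (2) and (1). Thus

$$
\max p\le\frac{2B}{1-\lambda}. \tag{5}
$$

**(ii) From $B$ to $\max z$.** The entries $(L\mathbf 1)_v=\rho+(1-\rho)\deg_F(v)/d$ are non-negative. They sum to at most $K$, since at most $fd$ edges join $H$ to $F$. By (4), we have $Q^\tau\mathbf 1\succeq(1-\alpha)^\tau\mathbf 1$ and $Q^\tau p\preceq z$. As $Lp\succeq0$, and the symmetric matrices $L$ and $Q^\tau$ commute,

$$
(1-\alpha)^\tau B\le\langle Q^\tau\mathbf 1,Lp\rangle=\langle L\mathbf 1,Q^\tau p\rangle\le K\max z. \tag{6}
$$

**(iii) From $\min z$ to $\min p$.** The hypothesis and (4) give $p\succeq(1-\rho)(1-\alpha)Wp$. Iterating $\tau$ times and taking minima,

$$
(1-\rho)^\tau(1-\alpha)^\tau\min z\le\min p. \tag{7}
$$

Chaining (5), (6), Lemma 7 and (7) proves the claim. ∎

By Lemma 6, the vector $p_v=\mathbb P\big[S_{\mathrm{adv}}^{(v)}\in\sigma\big]$ satisfies the hypotheses of Lemma 8 for every $\sigma$. The factor in Lemma 8 is $e^\varepsilon$, with $\varepsilon$ as in (3). Hence $p_v\le e^\varepsilon p_u$ for all $u,v\in H$, which proves Theorem 5. ∎

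## 6 Summary & future directions

The privacy guarantee of [8] follows from the first round of the protocol and a few applications of the definition of expansion. The protocol enters only through Lemma 6. The bound therefore holds for any protocol that, with probability at least $1-\rho$, passes the gossip to a uniform neighbor and starts afresh from there.

The symmetry of $Q$ is used in Lemma 7 and in (6). It would be interesting to find an equally direct argument for directed communication graphs, where this symmetry is lost.

## A Adversarial density: proof of Lemma 4

As in [8], we combine a tail bound with a union bound over the $n$ nodes. Fix $v\in V$ and let $X=\deg_F(v)$. It suffices to show that $\mathbb P[X\ge\alpha d]\le n^{-2}$.

**Case (a).** Put $\ell=1+\max\{\ln(\gamma/\beta),0\}$ and $k=\lceil\alpha d\rceil$. Since $\alpha\ge4e\gamma/\ell$, we have $k\ge4\ln(n)/\ell$. Since $\max\{\gamma,\beta\}=\beta e^{\ell-1}$, we also have $\alpha=4\beta e^\ell/\ell$. The inequality $es\le e^s$ at $s=\ell/2$ then gives $e\beta/\alpha\le e^{-\ell/2}$.

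A fixed set of $k$ nodes lies in $F$ with probability at most $\beta^k$. Summing over the $k$-subsets of the neighborhood of $v$,

$$
\mathbb P[X\ge\alpha d]\le\binom dk\beta^k\le\Big(\frac{ed\beta}{k}\Big)^k\le\Big(\frac{e\beta}{\alpha}\Big)^k\le e^{-k\ell/2}\le n^{-2}.
$$

**Case (b).** The variable $X$ is distributed as the number of marked items in $d$ draws without replacement from $n$ items, of which a fraction $\beta$ are marked. For such a variable, Hoeffding's inequality [9, 4] states that $\mathbb P[X\ge(\beta+s)d]\le e^{-2s^2d}$ for all $s\ge0$. Take $s=\delta\beta$. Then $2s^2d>2\delta^2c^2d>2\ln n$, as required. ∎
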